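\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nnz}{{\rm nnz}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\def\b{{\bf b}} \def\c{{\bf c}} \def\e{{\bf e}} \def\f{{\bf f}}
\def\g{{\bf g}} \def\h{{\bf h}} \def\n{{\bf n}} \def\o{{\bf o}}
\def\r{{\bf r}} \def\u{{\bf u}} \def\v{{\bf v}} \def\w{{\bf w}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Quantum-inspired algorithms for solving linear systems\\ that change over time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

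\begin{abstract}
A quantum computer that stores a matrix $A$ in the QRAM data structure can change an entry in polylogarithmic time and sample from $A^+\b$ in time $\tO(\kappa_F)$, where $\kappa_F=\|A\|_F\|A^+\|$. With the classical analogue of this structure, a sample is known to cost $\widetilde\Theta(\kappa_F^4)$ at constant condition number and accuracy. We show that other classical data structures avoid this cost. Suppose the entries of $A$ arrive in an arbitrary fixed order, interleaved with requests to sample from the current solution or to estimate its norm or overlaps. At constant accuracy we process the whole stream in time nearly linear in its length, plus a single term $\tO(\kappa_F^{2\omega})$, where $\omega$ is the matrix multiplication exponent. On long streams this is optimal up to logarithmic factors, even among quantum algorithms. For invertible $n\times n$ matrices of condition number $\kappa$, we also support adaptively chosen rank-one updates and queries of accuracy $\epsilon$ in amortized time $\tO(n^{\omega-1}\kappa^2/\epsilon^2)\leq\tO(\kappa_F^{2\omega-2}\kappa^2/\epsilon^2)$. Exact data structures need time $n^{2-o(1)}$ for such updates unless the online matrix-vector conjecture fails.
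\end{abstract}

\section{Introduction}

When a matrix $A$ is stored in the QRAM data structure of Kerenidis and Prakash \cite{KP}, a quantum computer can prepare the state $|A^+\b\rangle$ in time $\tO(\kappa_F)$ \cite{CGJ}. Tang \cite{Tang} observed that the same structure gives a classical computer sampling and query (SQ) access to $A$, and this led to classical solvers whose cost is polynomial in $\kappa_F$ \cite{Chia,GST}. Shao and Montanaro \cite{SM} used the randomized Kaczmarz method to bring the exponent down to four; see \cite{Chen} for a corrected analysis and \cite{BT} for another approach. Chakrabarti, Herman, Kim and Ozgul \cite{CHKO} recently proved that the exponent four is optimal for sampling from the solution with SQ access.

This lower bound prescribes the classical data structure. Shao and Montanaro asked whether there are other useful models for quantum-inspired algorithms, and whether the dependence on $\|A\|_F$ can be reduced or removed \cite[Section 5]{SM}. Here we let the classical algorithm store its data as it likes, and we charge both computers for writing the data into memory. For a matrix that never changes, sketching already solves such problems in time $\tO(\nnz(A))$ plus a term independent of the dimension \cite{CW,CCHLW,BT}. The case in which QRAM should help most is the one it was designed for in \cite{KP}: entries keep arriving, and solutions are requested in between. The known quantum-inspired solvers must then start again, at cost $\kappa_F^4$, whenever the matrix has changed appreciably.

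Exact dynamic linear algebra offers a partial remedy. For an $n\times n$ matrix, single-entry updates and queries to entries of the inverse take time $O(n^{1.407})$ \cite{BNS}, or about $n^{1.31}$ with recent bounds for rectangular matrix multiplication \cite{Uz}. If both rows and columns may be replaced, however, the $O(n^2)$ cost of the Sherman--Morrison formula cannot be improved polynomially \cite[Theorem E.5]{BNS}, assuming the online matrix-vector (OMv) conjecture \cite{HKNS}. Jiang, Peng and Weinstein \cite{JPW} proved the same barrier for maintaining an approximate least-squares solution under row insertions and deletions. For row insertions alone they obtained total time $\tO(\nnz(A)+{\rm poly}(n))$. All these works ask for much more than a measurement of $|A^+\b\rangle$ reveals, and our algorithms exploit the difference.

\subsection{Main results}

A \emph{query} specifies $\b$ and asks for a length-squared sample from $A^+\b$, its norm, or its overlap with a given vector (Definition \ref{def:query}). We give two data structures for answering queries while $A$ changes. Table \ref{tab} compares them with earlier ones. One may take $\omega=2.372$ \cite{ADV}, or any $\omega>9/4$ by the recent preprint \cite{OAI}.

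\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Time per update & Time per query & Updates\\ \hline
Quantum, QRAM \cite{KP,CGJ} & $1$ & $\kappa_F$ & entries\\
Classical, SQ access \cite{SM,Chen,BT} & $1$ & $\kappa_F^4$ (tight \cite{CHKO}) & entries\\
Theorem \ref{thm:stream} & $1$, plus $\kappa_F^{2\omega}$ in total & $1$ & each entry once\\
Theorem \ref{thm:stream} & $\kappa_F^{2\omega-2}$ & $1$ & entries\\ \hline
Sherman--Morrison (exact) & $n^2$ & $n^2$ & rank one, adaptive\\
Theorem \ref{thm:adaptive} & $n^{\omega-1}$ & $n^{\omega-1}$ & rank one, adaptive\\ \hline
\end{tabular}
\caption{Amortized costs for consistent systems at constant $\kappa$ and $\epsilon$, omitting logarithmic factors and the time to read a query. In the last two rows $A$ is invertible, so $n\leq\kappa_F^2$.}
\label{tab}
\end{table}

\begin{itemize}
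\item Let $A$ have any shape and rank. If each entry is written once, then $U$ updates and queries of total size $Q$ take time $\tO(U+Q/\epsilon^2+\kappa_F^{2\omega}/\epsilon^6)$, with no further dependence on $\kappa$. So the Frobenius norm is paid for once per stream, at roughly the price of inverting one matrix of dimension $\kappa_F^2$. The quantum solver pays $\kappa_F$ for every query.

\item If entries may be overwritten, the last term becomes $W\kappa_F^{2\omega-2}/\epsilon^6$. Here $W$ is the sum of the squares of all values written, in units of the smallest nonzero singular value. Consequently no ratio of updates to queries gives the QRAM solver a quartic amortized speedup (Section \ref{sec:speedup}).

\item For invertible matrices we allow arbitrary rank-one updates, which may depend on all earlier answers, in amortized time $\tO(n^{\omega-1}\kappa^2/\epsilon^2)$. We know of no earlier subquadratic bound for this problem, even for constant $\kappa$ and $\epsilon$. The result extends to least squares under row insertions and deletions (Corollary \ref{cor:ls}). It does not contradict \cite{JPW}, where the whole solution must be output and $\kappa$ is unrestricted.

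\item The guarantees have three limitations. All bounds are amortized and count exact operations on real numbers. Entries of the solution are available only to additive error $\epsilon\|A^+\b\|$, as they are from a quantum state. Finally, Theorem \ref{thm:stream} assumes that the stream is fixed in advance, and its answers are individually correct but correlated. Theorem \ref{thm:adaptive} does not have this last limitation.
\end{itemize}

\subsection{Summary of the techniques}

Following \cite{SM}, we look at a randomized iteration in dual form: each of its $N\approx\kappa_F^2$ steps is described by one scalar. These scalars solve an $N\times N$ triangular system. Solving it again whenever $A$ has moved appreciably would already give a bound with $W\kappa_F^4$ in place of $W\kappa_F^{2\omega-2}$. The difficulty in doing better is that a small change of $A$ can alter the whole triangular system.

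We turn to the over-relaxed steps considered in \cite[Section 5.2]{SM}. They have the right expectation, but their variance is too large when they are applied to $A$. We apply them only to \emph{recent changes} of $A$. A change of squared Frobenius norm about $2^\ell$ takes part in only about $2^\ell$ random steps, with the step size enlarged to compensate, and its variance is then harmless. The steps assigned to each scale are chosen before any data arrive. So we know in advance which columns of the triangular system will change, and the look-ahead recursion of \cite{SaMu,BNS,BFNP} applies. For rank-one updates we use the same principle with nested Gaussian sketches: old updates are recorded at high resolution and recent ones at low resolution.

Sketches have been combined with inverse maintenance in linear programming \cite{LSZ,JSWZ}, and a randomized hierarchy feeds a look-ahead structure in the discrepancy algorithm of \cite{AC}. The analysis of our random product is in the spirit of randomized Hamiltonian simulation \cite{Campbell}. What is new here is the multi-resolution representation of the updates, which creates look-ahead for an unknown sequence of changes.

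\medskip
{\bf Notation.} Matrices are real, $\|\cdot\|$ is the Euclidean or spectral norm, and $\nnz$ counts nonzero entries. For $\x\neq0$, the distribution $\mathcal D_\x$ gives $j$ probability $x_j^2/\|\x\|^2$. We write $\e_j$ for a standard basis vector and $Y[I]$ for the rows of $Y$ indexed by $I$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted, in time $O(n^\omega)$. The notation $\tO$ hides factors polylogarithmic in all parameters. ``With high probability'' means that the failure probability can be made any inverse polynomial at the cost of such factors. Throughout, $0<\epsilon\leq1/2$.

\section{A skew-symmetric iteration}

Let $A\in\R^{m\times n}$ and $T>0$. Given an integer $N$, real numbers $\phi_0,\dots,\phi_{N-1}$ and $\f\in\R^{m+n}$, consider
\begin{equation}\label{eq:iter}
\z_0=0,\qquad \z_{i+1}=\z_i+\frac1N(H\z_i+\phi_i\f),\qquad\text{where } H=T\begin{pmatrix}0&-A\\A^\top&0\end{pmatrix}.
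\end{equation}
Since $H$ is skew-symmetric, $X=I+H/N$ is normal and $\|X\|^2=1+\|H\|^2/N^2$. Hence $\|X\|^N\leq2$ whenever $N\geq\|H\|^2$. If the forcing term is switched on gradually, the iterates follow the solution of the linear system.

\begin{lem}\label{lem:iter}
Let $q$ divide $N$. There are $\phi_0,\dots,\phi_{N-1}$, depending only on $N$ and $q$, with the following property. Suppose the nonzero singular values of $A$ are at least $\sigma$, and let $T=6q/\sigma$, $N\geq\|H\|^2$, $\f=T(\b,0)$ and $\x_*=A^+\b$. Then
\[
\max_{i\leq N}\|\z_i\|\leq3\|\x_*\|+T\|\b-A\x_*\|,
\]
and the last $n$ coordinates of $\z_N$ form a vector within distance $2^{1-q}\|\x_*\|$ of $\x_*$.
\end{lem}

\begin{proof}
Define a probability vector $(\pi_k)$ by
\[
g(x):=\Big(\frac qN\sum_{j=0}^{N/q-1}x^j\Big)^q=\sum_{k=0}^{N-1}\pi_kx^{N-1-k},
\]
and put $\phi_i=\pi_0+\dots+\pi_i$. Let $\z_*=(0,\x_*)$ and $\f_\perp=T(\b-A\x_*,0)$. Then $H\f_\perp=0$ and $\f=N(I-X)\z_*+\f_\perp$. Summation by parts gives, for $i\geq1$,
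\[
\z_i=\phi_{i-1}\z_*-\sum_{k<i}\pi_kX^{i-k}\z_*+\frac1N\sum_{k<i}\phi_k\f_\perp .
\]
This proves the first claim. For $i=N$ the first two terms equal $\z_*-Xg(X)\z_*$, and the third vanishes on the last $n$ coordinates. The vector $\z_*$ is orthogonal to $\ker H$, and every nonzero eigenvalue $\lambda$ of $H$ has $|\lambda|\geq6q$. For $x=1+\lambda/N$ we therefore have $|g(x)|=(q|x^{N/q}-1|/|\lambda|)^q\leq2^{-q}$. So $\|Xg(X)\z_*\|\leq2^{1-q}\|\x_*\|$.
\end{proof}

\section{Preliminaries on queries and sketches}

\begin{defn}[Queries]\label{def:query}
A query lists the nonzero entries of a vector $\b$ with $\x_*=A^+\b\neq0$, where $A$ is the current matrix. To answer it with accuracy $\epsilon$ means to return whichever of the following is requested:
\begin{enumerate}
\item Sample: an index whose distribution is within total variation distance $\epsilon$ of $\mathcal D_{\x_*}$.
\item Norm: $\|\x_*\|$ up to relative error $\epsilon$, with probability at least $0.99$.
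\item Overlap: $\c^\top\x_*$ up to error $\epsilon\|\c\|\|\x_*\|$, with probability at least $0.99$, for a vector $\c$ listed in the query.
\end{enumerate}
The size of a query is the number of entries that it lists.
\end{defn}

The total variation distance between $\mathcal D_\x$ and $\mathcal D_{\x_*}$ is at most the sine of the angle between the vectors, and so at most $\|\x-\x_*\|/\|\x_*\|$. By the next lemma, it is therefore enough to compute a short linear sketch of an approximate solution.

\begin{lem}\label{lem:decode}
There is a random $\Lambda\in\R^{p\times n}$, with $p=\tO(\epsilon^{-2})$ and $\tO(1)$ nonzero entries per column, such that the following holds for every fixed $\x\neq0$. From $\Lambda\x$ one can compute a sample within total variation distance $\epsilon$ of $\mathcal D_\x$ and, with high probability, estimates $\|\x\|(1\pm\epsilon)$ and $\c^\top\x\pm\epsilon\|\c\|\|\x\|$ for a fixed $\c$. This takes time $\tO(p+\nnz(\c))$.
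\end{lem}

\begin{lem}[Sparse embeddings; \cite{NN} and Theorem 1 of \cite{CNW}]\label{lem:embed}
For $k\geq1$ there is a random matrix $S$ with between $k$ and $\tO(k)$ rows, whose columns are independent scaled sign vectors with $\tO(1)$ nonzero entries, such that:
\begin{enumerate}
\item[(a)] $\E[S^\top S]=I$, and $\E[(\u^\top(S^\top S-I)\v)^2]\leq2\|\u\|^2\|\v\|^2/k$ for fixed $\u,\v$.
\item[(b)] For fixed $V$ with $\|V\|\leq1$ and $\|V\|_F^2\leq k$, with high probability $\|V^\top(S^\top S-I)V\|\leq1/2$.
\end{enumerate}
\end{lem}

We call $S$ a \emph{$k$-embedding}. Columns of $S$ and $\Lambda$ are generated when first needed. Let $M\neq0$ be fixed. Apply (b) to each normalized column of $M$, and to $V=M(M^\top M+\lambda I)^{-1/2}$ with $\lambda=\|M\|_F^2/k$. With high probability we obtain
\begin{equation}\label{eq:ridge}
\|SM\|_F^2\leq2\|M\|_F^2,\qquad \|M\v\|^2\leq2\|SM\v\|^2+\frac{\|M\|_F^2}{k}\|\v\|^2\quad\text{for all }\v.
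\end{equation}

\begin{lem}\label{lem:compress}
Given $M\in\R^{d\times d}$ and $k=O(d)$, one can compute in time $\tO(\nnz(M)+dk^{\omega-1})$ a matrix $\widetilde M$, as a product of two factors with inner dimension $\tO(k)$, such that with high probability $\|M-\widetilde M\|\leq2\|M\|_F/\sqrt k$ and $\|\widetilde M\|_F=\tO(1)\,\|M\|_F$.
\end{lem}

Lemmas \ref{lem:decode} and \ref{lem:compress} are variants of known results \cite{AKO,JW,CW,CNW}. Appendix \ref{app:sketch} proves them in the form that we need.

\section{The algorithms for solving changing linear systems}

\subsection{Solving general linear systems under entry updates}\label{sec:stream}

The matrix $A\in\R^{m\times n}$ is initially zero, and an update writes a value $a$ into one entry. We are given $\sigma>0$ and $\kappa_F\geq1$ such that $\|A\|_F\leq\kappa_F\sigma$ at all times. The updates and queries do not depend on the random choices of the algorithm. Put
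\[
W=\max\Big\{\kappa_F^2,\ \sigma^{-2}\sum_{\text{updates}}a^2\Big\}.
\]
If each entry is written at most once then $W=\kappa_F^2$. If $\|A\|\leq\kappa\sigma$ at all times, each update adds at most $\kappa^2$ to $W$.

Fix $T$ with $1\leq T\sigma=\tO(1)$ and a small $\delta>0$. Let $N=2^L$ be the least power of two that is at least $2(T\sigma\kappa_F/\delta)^2$, so that $\|H\|_F^2\leq N\delta^2$ at all times. Fix also the numbers $\phi_i$, and a matrix $\Lambda\in\R^{p\times(m+n)}$ with $\tO(1)$ nonzero entries per column. Our aim is to return $\Lambda\hat\z$, given $\f$, for some $\hat\z$ close to the final iterate $\z_N$ of (\ref{eq:iter}).

\paragraph{Splitting the matrix by age.} Let $H_t$ be the value of $H$ after $t$ updates. Define a clock $\tau_t$ that starts at $0$ and advances by $4T^2(a^2+a'^2)/\delta^2$ when $a$ overwrites $a'$. Comparing the first and last value of each entry shows that
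\[
\|H_t-H_s\|_F^2\leq\delta^2(\tau_t-\tau_s)\qquad(s\leq t).
\]
Each value is written once and overwritten at most once, so the final reading is $\tau=\tO(W/\delta^2)$.

At time $t$, for $0\leq\ell\leq L$, let $t_\ell$ be the earliest time $s$ with $\lfloor\tau_s/2^\ell\rfloor=\lfloor\tau_t/2^\ell\rfloor$. Set $\Delta_L=H_{t_L}$ and $\Delta_\ell=H_{t_\ell}-H_{t_{\ell+1}}$ for $\ell<L$. Since $\tau_t-\tau_{t_\ell}<2^\ell$, we have
\begin{equation}\label{eq:split}
\bar H:=\sum_{\ell=0}^L\Delta_\ell=H_{t_0},\qquad\|H_t-\bar H\|\leq\delta,\qquad\|\Delta_\ell\|_F^2\leq2^{\ell+1}\delta^2 .
\end{equation}
Call an update an \emph{event of level $\ell$} if $\ell\leq L$ is the largest index for which it changes $\lfloor\tau_t/2^\ell\rfloor$. Such an event changes $\Delta_\ell$, resets $\Delta_0,\dots,\Delta_{\ell-1}$ to zero, and leaves the higher levels alone. There are at most $\tau/2^\ell$ events of level $\ell$.

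\paragraph{Reducing the dimension.} Let $S={\rm diag}(S_1,S_2)$, where $S_1,S_2$ are independent $N$-embeddings on $\R^m$ and $\R^n$. Add zero rows so that the number of rows $d=\tO(N)$ is a power of two. Let $F$ be the normalized $d\times d$ Hadamard matrix with its columns multiplied by independent random signs, and put $R=FS$. At an event of level $\ell$, apply Lemma \ref{lem:compress} with fresh randomness to $M=S\Delta_\ell S^\top$ and $k=32\cdot2^\ell$, and set $B_\ell=F\widetilde MF^\top$. Thus $B_\ell$ approximates $R\Delta_\ell R^\top$. Initially, and whenever $\Delta_\ell$ is reset, $B_\ell=0$.

\paragraph{The randomized iteration.} At the start, draw independent uniform $j_i\in\{1,\dots,d\}$ and $\theta_i\in\{1,\dots,N\}$ for $0\leq i<N$. The sets $I_\ell=\{i:\theta_i\leq2^\ell\}$ are nested, and $I_\ell$ has expected size $2^\ell$. Level $\ell$ acts only in the steps $i\in I_\ell$, with a step size proportional to $2^{-\ell}$:
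\[
\v_i=d\sum_{\ell:\,i\in I_\ell}2^{-\ell}B_\ell\e_{j_i},\qquad\hat\v_i=d\sum_{\ell:\,i\in I_\ell}2^{-\ell}\Delta_\ell R^\top\e_{j_i}.
\]
With $\u_0=0$ and $\alpha_i=\frac1N\sum_{k<i}\phi_k$, define
\begin{equation}\label{eq:random}
y_i=\e_{j_i}^\top\u_i,\qquad\u_{i+1}=\u_i+y_i\v_i+\frac{\phi_i}{N}R\f,\qquad\hat\z=\alpha_N\f+\sum_{i<N}y_i\hat\v_i .
\end{equation}
Note that $\hat\z$ does not depend on $\Lambda$. The following bound is proved in Appendix \ref{app:error}.

\begin{prop}\label{prop:error}
There is $\eta=\delta\cdot{\rm polylog}(mnN/\delta)$ such that the following holds if $\eta\leq1/20$. For each fixed time and each fixed $\f$, there is an event $\mathcal G$ of probability at least $1-\delta$ with
\[
\E\big[1_{\mathcal G}\|\hat\z-\z_N\|^2\big]^{1/2}\leq40\eta\max_{i\leq N}\|\z_i\|.
\]
\end{prop}

We never run (\ref{eq:random}). We maintain the linear map $\f\mapsto\Lambda\hat\z$ instead.

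\begin{prop}\label{prop:time}
One can process $U$ updates in expected total time $\tO(U+W\delta^{-2}(N^{\omega-1}+pN))$ so that, at any time, $\Lambda\hat\z$ can be computed from $\f$ in time $\tO(p\cdot\nnz(\f))$.
\end{prop}

\begin{proof}
Let $\o=\Lambda\hat\z-\alpha_N\Lambda\f$. By (\ref{eq:random}),
\[
y_i=\alpha_i\e_{j_i}^\top FS\f+\sum_{k<i}(\e_{j_i}^\top\v_k)y_k,\qquad\o=\sum_{k<N}(\Lambda\hat\v_k)y_k .
\]
This is a system $(I-C)(\y,\o)=DS\f$ of dimension $N+p$ with $C$ strictly lower triangular. The rows of $D$ are $\alpha_i\e_{j_i}^\top F$, followed by $p$ zero rows. Let $J$ index the last $p$ coordinates. Separating the levels in $\v_k$ and $\hat\v_k$ gives $C=\sum_\ell C_\ell$, where \emph{only the columns in $I_\ell$ of $C_\ell$ can be nonzero}. Column $k\in I_\ell$ contains $d2^{-\ell}(B_\ell)_{j_i,j_k}$ in row $i$ for $k<i<N$, and $d2^{-\ell}\Lambda\Delta_\ell R^\top\e_{j_k}$ in the rows $J$.

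Put $Y_\ell=(I-C_\ell-\dots-C_L)^{-1}$ and $Y_{L+1}=I$. We store $Y_\ell[I_\ell\cup J]$ for each $\ell\leq L$, omitting the last $p$ columns, which are those of the identity. We also store the $p\times d$ matrix $\Phi=Y_0[J]D$. Then $\Lambda\hat\z=\alpha_N\Lambda\f+\Phi S\f$, which gives the query time.

Consider an event of level $\ell$, and let $s=2^\ell+|I_\ell|$. We first form $S\Delta_\ell S^\top$ and $\Lambda\Delta_\ell S^\top$. For $\ell<L$ this costs $\tO(1)$ for each update since time $t_{\ell+1}$. At most one event of level $\ell$ occurs for each value of $\lfloor\tau_t/2^{\ell+1}\rfloor$, so each update is read at most once at this level. For $\ell=L$ we keep both matrices as arrays and add the updates since the previous event of level $L$. The total cost of this work, together with the term $\nnz(M)$ of Lemma \ref{lem:compress} for $\ell<L$, is $\tO(U)$. For $\ell=L$ that term is at most $d^2=\tO(Ns)$.

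Next we compute $B_\ell$ in factored form and the columns $I_\ell$ of $C_\ell$. With fast Hadamard transforms and fast matrix multiplication this takes time $\tO(Ns^{\omega-1}+pN)$. Let $\Gamma$ and $\Gamma'$ be the products of $Y_{\ell+1}[I_\ell]$ and $Y_{\ell+1}[J]$ with these columns. The required rows are available because the sets $I_\ell$ are nested. The identity $Y_\ell=Y_{\ell+1}+Y_{\ell+1}C_\ell Y_\ell$ gives
\[
Y_\ell[I_\ell]=(I-\Gamma)^{-1}Y_{\ell+1}[I_\ell],\qquad Y_\ell[J]=Y_{\ell+1}[J]+\Gamma'\,Y_\ell[I_\ell].
\]
Here $\Gamma$ is a principal submatrix of the strictly lower triangular matrix $Y_{\ell+1}C_\ell$, so $I-\Gamma$ is invertible. The lower levels have been reset, so their stored rows are copied from $Y_\ell$. Finally we recompute $\Phi$ by Hadamard transforms. All of this takes time $\tO(Ns^{\omega-1}+pNs)$.

Since $\E[s^2]=O(4^\ell)$ and $\omega-1\leq2$, the expected cost of all events is
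\[
\sum_{\ell=0}^L\frac{\tau}{2^\ell}\,\tO\big(N2^{\ell(\omega-1)}+pN2^\ell\big)=\tO\big(\tau(N^{\omega-1}+pN)\big).
\]
Initialization takes time $\tO(N^2+pN)$, which is within the stated bound as $W\geq\kappa_F^2$.
\end{proof}

\begin{thm}\label{thm:stream}
There is a classical algorithm that processes online any fixed sequence of $U$ entry updates and queries of total size $Q$, with $\|A\|_F\leq\kappa_F\sigma$ throughout, in expected time
\[
\tO\Big(U+\frac{Q}{\epsilon^2}+\frac{W\kappa_F^{2\omega-2}}{\epsilon^6}\Big).
\]
If the nonzero singular values of $A$ are at least $\sigma$ at the time of a query, the query is answered with accuracy
\[
\epsilon'=\epsilon\Big(1+\frac{\|\b-A\x_*\|}{\sigma\|\x_*\|}\Big).
\]
In particular, the accuracy is $\epsilon$ for consistent systems.
\end{thm}

\begin{proof}
Let $q$ be the least power of two with $2^{1-q}\leq\epsilon$, and let $T=6q/\sigma$. Choose $\delta=\epsilon/{\rm polylog}(mn\kappa_F/\epsilon)$ so that $240q\eta\leq\epsilon$. Then $q$ divides $N$, and we take $\phi_i$ from Lemma \ref{lem:iter}. Let $\Lambda$ apply the sketch of Lemma \ref{lem:decode} to the last $n$ coordinates.

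For a query $\b$, set $\f=T(\b,0)$ and let $\hat\x$ consist of the last $n$ coordinates of $\hat\z$. Lemma \ref{lem:iter} and Proposition \ref{prop:error} give
\[
\E\big[1_{\mathcal G}\|\hat\x-\x_*\|^2\big]^{1/2}\leq\epsilon\|\x_*\|+40\eta\big(3\|\x_*\|+T\|\b-A\x_*\|\big)\leq2\epsilon'\|\x_*\|.
\]
The sketch is independent of $\hat\x$, so Lemma \ref{lem:decode} applies to $\hat\x$. A sample then has total variation error at most $\delta+2\epsilon'+\epsilon$. The bounds for norms and overlaps follow from Markov's inequality. Dividing $\epsilon$ by a constant gives the stated accuracy. The time bound is Proposition \ref{prop:time} with $N=\tO(\kappa_F^2/\epsilon^2)$ and $p=\tO(1/\epsilon^2)$.
\end{proof}

A right-hand side that is itself updated entry by entry need not be listed again in each query. We can maintain $S\f$ and $\Phi S\f$ at cost $\tO(p)$ per change of $\b$ and $O(pd)$ per event.

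\subsection{Solving invertible linear systems under adaptive rank-one updates}

Now $A$ is square and an update replaces it by $A+\g\h^\top$, for arbitrary $\g,\h\in\R^n$. An \emph{operation} is an update or a query. It may depend on all earlier answers, and there are at most $U$ operations.

\begin{thm}\label{thm:adaptive}
Suppose the singular values of $A\in\R^{n\times n}$ lie in $[\sigma,\kappa\sigma]$ at all times. After $\tO(n^\omega)$ preprocessing, adaptively chosen rank-one updates and queries can be processed in amortized time
\[
\tO\big(n^{\omega-1}\kappa^2/\epsilon^2\big).
\]
Each answer is decoded from $\Lambda\hat\x$ as in Lemma \ref{lem:decode}, using a new sketch $\Lambda$ that is independent of $\hat\x$, the query and all earlier answers taken together. With high probability, the vectors $\hat\x$ of all queries satisfy $\|\hat\x-A^{-1}\b\|\leq\epsilon\|A^{-1}\b\|$.
\end{thm}

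\begin{proof}
Scale so that $\sigma=1$. Then $\|\b\|/\kappa\leq\|\x_*\|\leq\|\b\|$. We clip overlap estimates to $[-\|\c\|\|\b\|,\|\c\|\|\b\|]$ and round them to multiples of $\epsilon\|\c\|\|\b\|/\kappa$, and we treat norms in the same way. This at most doubles the error. Given its query, an answer now takes at most $\Theta=O(n+\kappa/\epsilon)$ values. Let $\gamma$ be the permitted failure probability. For a large constant $c$, set
\[
\delta=\frac{\epsilon}{40\kappa\log_2(2n)},\qquad\rho=p+\big\lceil c\,\delta^{-2}\log(\Theta U/\gamma)\big\rceil=\tO(\kappa^2/\epsilon^2).
\]
Let $L\geq0$ be least with $\rho2^L\geq n$, so $L\leq\log_2(2n)$. Put $s_L=n$, and $s_\ell=\rho2^\ell$ for $\ell<L$.

\medskip\noindent\emph{The data structure.} Let $A_t$ be the matrix after operation $t$, and let $\Lambda^{(t)}$ be an independent sketch reserved for that operation. Level $\ell$ is built at time $0$ and rebuilt after each operation whose number is divisible by $2^\ell$, higher levels first. Write $t_\ell$ for the time of its latest build. The level has a matrix $S_\ell\in\R^{s_\ell\times n}$ and an implicit matrix $\bar A_\ell\in\R^{n\times n}$. These are $S_L=I$ and $\bar A_L=A_{t_L}$, and for $\ell<L$,
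\begin{equation}\label{eq:levels}
S_\ell=P_\ell S_{\ell+1},\qquad\bar A_\ell=\bar A_{\ell+1}+(A_{t_\ell}-A_{t_{\ell+1}})S_{\ell+1}^\top S_{\ell+1}.
\end{equation}
The matrix $P_\ell$ has independent $\mathcal N(0,1/s_\ell)$ entries and is drawn anew at each build. The level stores $S_\ell$, $S_\ell\bar A_\ell^{-1}$, and $\Lambda^{(t)}\bar A_\ell^{-1}$ for $t_\ell<t\leq t_\ell+2^\ell$. A query at time $t$ is answered from $\Lambda^{(t)}\bar A_0^{-1}\b$, so $\hat\x=\bar A_0^{-1}\b$. The sketch $\Lambda^{(t)}$ affects neither $\bar A_0$ nor any earlier answer, which gives the stated independence. If some $\bar A_\ell$ is singular, the algorithm stops.

\medskip\noindent\emph{Running time.} Level $L$ is built directly in time $O(\rho2^Ln^{\omega-1})$. For $\ell<L$, abbreviate $S=S_{\ell+1}$, $\bar A=\bar A_{\ell+1}$ and $\Delta=A_{t_\ell}-A_{t_{\ell+1}}$. The Woodbury identity says
\[
\bar A_\ell^{-1}=\bar A^{-1}-\bar A^{-1}\Delta S^\top\big(I+S\bar A^{-1}\Delta S^\top\big)^{-1}S\bar A^{-1},
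\]
where the inner inverse exists if and only if $\bar A_\ell$ is invertible. Multiply on the left by $P_\ell S$ and by the stack of the required sketches. The right side then involves only $P_\ell$, matrices stored at level $\ell+1$, and $\Delta$, which is given as a sum of at most $2^\ell$ rank-one terms. Every product has one dimension at most $n$ and two dimensions $O(s_\ell)$, so the build takes time $O(ns_\ell^{\omega-1})$. Thus each level costs $O(\rho n^{\omega-1})$ per operation. Answering a query takes a further $\tO(pn)$ time.

\medskip\noindent\emph{The subspaces that matter.} Consider the moment when operation $t$ has been received, before any rebuilding, and write $A=A_t$. Define
\[
\hat A_\ell=\bar A_\ell+(A-A_{t_\ell})S_\ell^\top S_\ell .
\]
Then $\hat A_L=A$, and $\hat A_0=\bar A_0$ if the operation is a query. By (\ref{eq:levels}),
\begin{equation}\label{eq:hybrid}
\hat A_\ell-\hat A_{\ell+1}=(A-A_{t_\ell})\,S_{\ell+1}^\top(P_\ell^\top P_\ell-I)S_{\ell+1}.
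\end{equation}
Let $\mathcal V_\ell$ be spanned by the vectors $\h$ of the updates in $(t_\ell,t]$. Let $\mathcal W_\ell$ be spanned by their vectors $\g$, together with $\b$ if operation $t$ is a query. Both spaces grow with $\ell$ and have dimension at most $2^\ell$. For $\ell<L$ put
\[
\mathcal E_{\ell,t}=S_{\ell+1}\mathcal V_\ell+S_{\ell+1}\hat A_{\ell+1}^{-1}\mathcal W_\ell,
\]
or $\mathcal E_{\ell,t}=\{0\}$ if $\hat A_{\ell+1}$ is singular. We claim that with probability at least $1-\gamma$, for all $\ell<L$ and all times $t$ that the algorithm reaches,
\begin{equation}\label{eq:ose}
|\u^\top(P_\ell^\top P_\ell-I)\u'|\leq\delta\|\u\|\|\u'\|\qquad\text{for all }\u,\u'\in\mathcal E_{\ell,t}.
\end{equation}
Fix one draw of $P_\ell$. Condition on the adversary's random choices and on everything before the draw. The higher levels do not change during the $2^\ell$ operations for which $P_\ell$ is used, and these operations are determined by the answers given in this period. So all the spaces $\mathcal E_{\ell,t}$ that can occur belong to a list of at most $2^\ell\Theta^{2^\ell}$ subspaces, each of dimension at most $2^{\ell+1}$, and the list does not depend on $P_\ell$. A Gaussian matrix with $O(\delta^{-2}(k+\log(1/\gamma')))$ rows satisfies (\ref{eq:ose}) on a fixed $k$-dimensional subspace with probability $1-\gamma'$ \cite[Section 2]{Woodruff}. As $s_\ell=\rho2^\ell$, the claim follows by a union bound over the list and over the at most $2U+L$ draws.

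\medskip\noindent\emph{Accuracy.} Assume (\ref{eq:ose}). Write $|\w|=\|A^{-1}\w\|$ and $a_\ell=(1+20\kappa\delta)^{L-\ell}$, so that $a_\ell\leq e^{\epsilon/2}\leq1+\epsilon$. We show by downward induction that $\hat A_\ell$ is invertible and that, for $\v\in\mathcal V_\ell$ and $\w\in\mathcal W_\ell$,
\begin{equation}\label{eq:induct}
\|S_\ell\v\|\leq a_\ell\|\v\|,\qquad\|S_\ell\hat A_\ell^{-1}\w\|\leq a_\ell|\w|,\qquad\|\hat A_\ell^{-1}\w-A^{-1}\w\|\leq(a_\ell-1)|\w|.
\end{equation}
This is clear for $\ell=L$. Suppose it holds for $\ell+1$. Let $\Delta=A-A_{t_\ell}$ and $G=(\hat A_\ell-\hat A_{\ell+1})\hat A_{\ell+1}^{-1}$. By (\ref{eq:hybrid}) the range of $G$ lies in $\mathcal W_\ell$. For a unit vector $\y$, the vector $\v=\Delta^\top A^{-\top}\y$ lies in $\mathcal V_\ell$ and has norm at most $2\kappa$. So for $\w\in\mathcal W_\ell$, equations (\ref{eq:hybrid}) and (\ref{eq:ose}) give
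\[
\y^\top A^{-1}G\w\leq\delta\,\|S_{\ell+1}\v\|\,\|S_{\ell+1}\hat A_{\ell+1}^{-1}\w\|\leq8\kappa\delta|\w|.
\]
That is, $|G\w|\leq8\kappa\delta|\w|\leq|\w|/5$ on $\mathcal W_\ell$. Any vector in the kernel of $I+G$ lies in $\mathcal W_\ell$ and must therefore vanish. Hence $\hat A_\ell=(I+G)\hat A_{\ell+1}$ is invertible.

For $\w\in\mathcal W_\ell$, the vector $\w'=(I+G)^{-1}\w$ lies in $\mathcal W_\ell$. It satisfies $|\w'-\w|\leq10\kappa\delta|\w|$ and $\hat A_\ell^{-1}\w=\hat A_{\ell+1}^{-1}\w'$. Consequently
\begin{align*}
\|S_\ell\hat A_\ell^{-1}\w\|&\leq(1+\delta)\,a_{\ell+1}(1+10\kappa\delta)|\w|\leq a_\ell|\w|,\\
\|\hat A_\ell^{-1}\w-A^{-1}\w\|&\leq(a_{\ell+1}-1)|\w'|+|\w'-\w|\leq(a_\ell-1)|\w|.
\end{align*}
Also $\|S_\ell\v\|\leq(1+\delta)\|S_{\ell+1}\v\|\leq a_\ell\|\v\|$ on $\mathcal V_\ell$. This proves (\ref{eq:induct}).

Every matrix $\bar A_\ell$ created in the rebuilding after operation $t$ equals one of $\hat A_0,\dots,\hat A_L$, so the algorithm never stops. For a query, the last inequality of (\ref{eq:induct}) with $\ell=0$ and $\w=\b$ is the required bound.
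\end{proof}

\begin{cor}\label{cor:ls}
Suppose $A$ has $n$ columns, full column rank and singular values in $[\sigma,\kappa\sigma]$ at all times, while rows of $A$ and the corresponding entries of $\b$ are adaptively inserted and deleted. After preprocessing, these updates and queries about $\arg\min_\x\|A\x-\b\|$ take amortized time $\tO(n^{\omega-1}\kappa^4/\epsilon^2)$, with the guarantees of Theorem \ref{thm:adaptive}.
\end{cor}

\begin{proof}
Apply the theorem to $A^\top A$, which undergoes rank-one updates and has condition number at most $\kappa^2$. The right-hand side $A^\top\b$ is maintained in time $O(n)$ per update.
\end{proof}

\section{Discussion}

\subsection{What remains of the quantum speedup}\label{sec:speedup}

Fix $\epsilon$ and consider consistent systems. Any algorithm, classical or quantum, spends time $\Omega(U+Q)$ receiving the stream. By Theorem \ref{thm:stream}, the quantum speedup for the task of Definition \ref{def:query} is therefore at most polylogarithmic once $U+Q\geq W\kappa_F^{2\omega-2}$. When each entry is written once, this condition reads $U+Q\geq\kappa_F^{2\omega}$.

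Now allow arbitrary overwriting, fix $\kappa$ as well, and suppose $U\geq\kappa_F^2$. If there are $k$ queries, the QRAM solver spends about $t_{\rm q}=(U+Q)/k+\kappa_F$ time per query. Theorem \ref{thm:stream} spends
\[
\tO\big(Q/k+(U/k)\kappa_F^{2\omega-2}\big)=\tO\big(t_{\rm q}^{\,2\omega-1}\big).
\]
The exponent is below $3.75$ by \cite{ADV} and below $3.51$ by \cite{OAI}. This is consistent with the lower bound of \cite{CHKO}, which does not charge for loading the matrix and does not let the classical algorithm see it being loaded.

\subsection{Other matrix functions}

Propositions \ref{prop:error} and \ref{prop:time} hold for arbitrary $\phi_i$ and need no lower bound on the singular values. Take $T=1/\sigma$ and fix $s_k\in[0,1]$ and real $c_k$ with $\sum_k|c_k|\leq1$. If $0\leq j<N$ and $|j/N-s|\leq1/N$, then $\|X^j-e^{sH}\|\leq(\|H\|^2+\|H\|)/N\leq2\delta$. So we can choose $\phi_i$ such that $\z_N$ is within $2\delta\|\f\|$ of $\sum_kc_ke^{s_kH}\f$ and $\|\z_i\|\leq2\|\f\|$ for all $i$. A sketch of this vector, up to error $\epsilon\|\f\|$, is then available within the time bound of Theorem \ref{thm:stream}. For example, if $A$ is symmetric then $e^{H}(\b,0)=(\cos(TA)\b,\sin(TA)\b)$, so the same bound holds for simulating a changing Hamiltonian.

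\subsection{The dependence on the precision}

Under the OMv conjecture, no bound $n^{2-c}\epsilon^{-o(1)}$ with $c>0$ is possible in Theorem \ref{thm:adaptive}. For $M\in\{0,1\}^{n\times n}$, the matrix $A=\left(\begin{smallmatrix}I&-M/n\\0&I\end{smallmatrix}\right)$ has condition number at most $3$. For Boolean $\u,\v$, the overlap of $A^{-1}(0,\v)$ with $(\u,0)$ is $\u^\top M\v/n$, and accuracy $\epsilon=1/(10n^2)$ determines it exactly. The conjecture implies that such online queries need amortized time $n^{2-o(1)}$, even after polynomial preprocessing \cite{HKNS}.

\section{Outlook}

We have shown that the quartic cost of quantum-inspired linear solvers need not be paid again when the matrix changes. Three questions remain. Can the one-time cost $\kappa_F^{2\omega}$ be lowered to $\kappa_F^4$, and the cost $n^{\omega-1}$ of a rank-one update to $n$, or is matrix multiplication inherent in these problems? Can Theorem \ref{thm:stream} be made to give independent samples and to tolerate adaptive streams at the same cost? Finally, is there a classical structure with polylogarithmic time for \emph{arbitrary} entry updates and query time $\kappa_F^{4-c}$ for some $c>0$?

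\appendix

\section{Estimation of the error}\label{app:error}

We prove Proposition \ref{prop:error}. Fix a time $t$ and write $H=H_t$. The matrices $\Delta_\ell,\bar H$ and the iterates $\z_i$ are not random. Put $Z=\max_i\|\z_i\|$, $B=\sum_\ell B_\ell$ and $G=R\bar HR^\top$. Note that $G$ is skew-symmetric and $R^\top R=S^\top S$.

\paragraph{The good event.} We claim that for some polylogarithmic $\mu\geq1$, the following hold with probability at least $1-\delta$, for all $\ell$, $j$ and $\r\in\R^d$:
\begin{gather}
\|G\|^2\leq4N\delta^2,\qquad\|B-G\|\leq(L+1)\delta,\label{eq:g1}\\
\|\bar HR^\top\r\|^2\leq2\|G\r\|^2+\delta^2\|\r\|^2,\label{eq:g2}\\
\max\big\{\|B_\ell\e_j\|^2,\ \|\Delta_\ell R^\top\e_j\|^2\big\}\leq\mu2^\ell\delta^2/d.\label{eq:g3}
\end{gather}
Each of $\bar H,\Delta_0,\dots,\Delta_L$ has zero diagonal blocks. So when it is multiplied by $S$ on the left and $S^\top$ on the right, each nonzero block meets two independent embeddings. By (\ref{eq:ridge}), each multiplication at most doubles the squared Frobenius norm. This bounds $\|G\|$, and by (\ref{eq:split}) it gives $\|S\Delta_\ell S^\top\|_F^2\leq8\cdot2^\ell\delta^2$. Lemma \ref{lem:compress} then gives $\|B_\ell-R\Delta_\ell R^\top\|\leq\delta$, proving (\ref{eq:g1}).

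Each of the two nonzero blocks of $\bar HS^\top$ has squared Frobenius norm at most $\|\bar H\|_F^2\leq N\delta^2$. Applying the second part of (\ref{eq:ridge}) to both blocks, and using that $F$ is orthogonal, gives (\ref{eq:g2}).

Finally, $\sqrt d\,F^\top\e_j$ is a vector of independent signs. By Hoeffding's inequality for vectors \cite{Pinelis}, a fixed matrix $V$ satisfies $\|VF^\top\e_j\|^2\leq2\ln(2/\gamma)\|V\|_F^2/d$ with probability $1-\gamma$. Apply this to $\Delta_\ell S^\top$ and to the outputs of Lemma \ref{lem:compress}, which are independent of $F$. This gives (\ref{eq:g3}).

Let $\mathcal G$ be the event (\ref{eq:g1})--(\ref{eq:g3}), let $\eta=(L+1)\sqrt\mu\,\delta$, and write $\tn{\w}=\E[1_{\mathcal G}\|\w\|^2]^{1/2}$ for a random vector $\w$. Lemma \ref{lem:embed}(a), applied row by row, and the independence of $S_1$ and $S_2$ show that for fixed $\z$,
\begin{equation}\label{eq:second}
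\tn{R\z}\leq\|\z\|,\qquad\tn{\bar H(S^\top S-I)\z}\leq2\delta\|\z\|,\qquad\tn{R\bar H(S^\top S-I)\z}\leq2\delta\|\z\|.
\end{equation}

\paragraph{The noise of one step.} Condition on $S$, $F$ and all $B_\ell$. These determine $\mathcal G$ and are independent of the pairs $(j_i,\theta_i)$. Let $\E_i$ denote expectation over $(j_i,\theta_i)$ given the earlier pairs. Since $\Pr[i\in I_\ell]=2^\ell/N$, both
\[
\n_i=y_i\v_i-\frac1NB\u_i\qquad\text{and}\qquad\hat\n_i=y_i\hat\v_i-\frac1N\bar HR^\top\u_i
\]
are martingale differences. On $\mathcal G$, the Cauchy--Schwarz inequality and (\ref{eq:g3}) give
\begin{equation}\label{eq:noise}
\E_i\|\n_i\|^2\leq\E_i\|y_i\v_i\|^2\leq(L+1)\sum_{\ell=0}^L\frac{2^\ell}{N}\cdot\frac{\|\u_i\|^2}{d}\cdot\frac{d^2}{4^\ell}\cdot\frac{\mu2^\ell\delta^2}{d}=\frac{\eta^2}{N}\|\u_i\|^2 .
\end{equation}
The same bound holds for $\hat\n_i$.

\paragraph{The error in the reduced space.} Let $\r_i=\u_i-R\z_i$ and $r=\max_{i\leq N}\tn{\r_i}$. This number is finite because all the random variables take finitely many values. Comparing (\ref{eq:iter}) with (\ref{eq:random}) gives $\r_0=0$ and
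\begin{equation}\label{eq:rec}
\r_{i+1}=\Big(I+\frac BN\Big)\r_i+\frac{\h_i}{N}+\n_i,\qquad\h_i=(B-G)R\z_i+R\bar H(S^\top S-I)\z_i+R(\bar H-H)\z_i .
\end{equation}
By (\ref{eq:split}), (\ref{eq:g1}) and (\ref{eq:second}), we have $\tn{\h_i}\leq4\eta Z$. By (\ref{eq:noise}), we have $\tn{\n_i}\leq\eta(Z+r)/\sqrt N$. As $G$ is skew-symmetric, (\ref{eq:g1}) implies $\|I+B/N\|\leq1+(2\delta^2+\eta)/N$. So on $\mathcal G$ the first $N$ powers of $I+B/N$ have norm at most $2$. Unrolling (\ref{eq:rec}) and using the orthogonality of martingale differences, we get $r\leq8\eta Z+2\eta(Z+r)$. Since $\eta\leq1/20$, it follows that
\[
r\leq12\eta Z\leq Z,\qquad\tn{\textstyle\sum_i\n_i}\leq2\eta Z,\qquad\tn{\textstyle\sum_i\hat\n_i}\leq2\eta Z .
\]

\paragraph{The error in the original space.} Let $\bar\r$ and $\bar\z$ be the averages of $\r_i$ and $\z_i$ over $i<N$. Since $\z_N=\alpha_N\f+H\bar\z$,
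\[
\hat\z-\z_N=\sum_i\hat\n_i+\bar H(S^\top S-I)\bar\z+(\bar H-H)\bar\z+\bar HR^\top\bar\r .
\]
The first three terms contribute at most $5\eta Z$. Bounding the last one by $\|\bar HR^\top\|\,\|\bar\r\|$ would lose a factor of the condition number. Instead, sum (\ref{eq:rec}) over $i$ to obtain
\[
B\bar\r=\r_N-\frac1N\sum_i\h_i-\sum_i\n_i .
\]
Thus $\tn{B\bar\r}\leq18\eta Z$, and $\tn{G\bar\r}\leq19\eta Z$ by (\ref{eq:g1}). Now (\ref{eq:g2}) gives $\tn{\bar HR^\top\bar\r}\leq19\sqrt2\,\eta Z+\delta Z\leq28\eta Z$. Altogether $\tn{\hat\z-\z_N}\leq33\eta Z$, which proves the proposition.

\section{Proofs of the sketching lemmas}\label{app:sketch}

\begin{proof}[Proof of Lemma \ref{lem:decode}]
For norms and overlaps, take the median of $\|S\x\|$ or $(S\c)^\top S\x$ over logarithmically many $O(\epsilon^{-2})$-embeddings, and use Lemma \ref{lem:embed}(a).

For sampling we use precision sampling \cite{AKO,JW}. Assume $\|\x\|=1$ and put $w_j=x_j/\sqrt{E_j}$, where the $E_j$ are independent standard exponential variables. The numbers $w_j^{-2}$ are independent exponentials with rates $x_j^2$. So the index of the largest $w_j^2$ has distribution $\mathcal D_\x$, and this largest value is below $1/\ln(1/\epsilon)$ with probability $\epsilon$. By memorylessness, it is within a factor $1+\epsilon$ of the second largest with probability at most $\epsilon$.

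The expected number of $j$ with $w_j^2>1$ is at most $1$. The remaining $w_j^2$ have expected sum at most $\sum_jx_j^2(1+\ln x_j^{-2})\leq1+\ln n$. Let $\w_{-k}$ be $\w$ with its $k$ largest entries in absolute value removed. For $k\geq1/\epsilon$, the Markov and Chernoff inequalities give $\|\w_{-k}\|^2=O(\log(n/\epsilon))$ with probability $1-2\epsilon$.

There is a linear sketch with $\tO(k)$ rows and $\tO(1)$ nonzero entries per column from which one recovers, in time $\tO(k)$ and with high probability, a sparse $\w'$ with $\|\w'-\w\|_\infty\leq\|\w_{-k}\|/\sqrt k$ \cite{CCF,LNNT}. For a suitable $k=O(\epsilon^{-2}\log^2(n/\epsilon))$, this identifies the largest $|w_j|$ with probability $1-O(\epsilon)$. Rescale $\epsilon$ to finish.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compress}]
Assume $M\neq0$ and let $\lambda=\|M\|_F^2/k$. Draw a $k$-embedding $S$ and let $P$ consist of a maximal set of independent columns of $MS^\top$, found by fast Gaussian elimination \cite{IMH}. It has $r=\tO(k)$ columns. Let $V$ have orthonormal columns with the same span, and put $E=(I-VV^\top)M$. For a unit vector $\v$, the vector $\v'=(I-VV^\top)\v$ satisfies $SM^\top\v'=0$. Hence (\ref{eq:ridge}) for $M^\top$ gives $\|E^\top\v\|^2=\|M^\top\v'\|^2\leq\lambda$.

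Draw an $(r+k)$-embedding $S'$ and return the factors $P$ and $(S'P)^+S'M$. They can be computed in the stated time. The matrix $[V,\ E/\sqrt\lambda]$ has norm at most $1$ and squared Frobenius norm at most $r+k$. So Lemma \ref{lem:embed}(b) gives $(S'V)^\top S'V\succeq I/2$ and $\|(S'V)^\top S'E\|\leq\sqrt\lambda/2$. Therefore
\[
\widetilde M=V(S'V)^+S'M=M-E+V(S'V)^+S'E,
\]
where the last term has norm at most $\sqrt\lambda$ and rank at most $r$. It follows that $\|M-\widetilde M\|\leq2\sqrt\lambda$ and $\|\widetilde M\|_F\leq(1+\sqrt{r/k})\|M\|_F$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADV} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In {\em SODA}, 2025.

\bibitem{AC} E. Anand and P. Chen. The Koml\'os problem in matrix-multiplication time. 2026. {\tt arXiv:2610.20995}.

\bibitem{AKO} A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In {\em FOCS}, 2011.

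\bibitem{BT} A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. In {\em SODA}, 2024. {\tt arXiv:2303.01492}.

\bibitem{BFNP} J. van den Brand, S. Forster, Y. Nazari, and A. Polak. On dynamic graph algorithms with predictions. In {\em SODA}, 2024. {\tt arXiv:2307.09961}.

\bibitem{BNS} J. van den Brand, D. Nanongkai, and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. In {\em FOCS}, 2019. {\tt arXiv:1905.05067}.

\bibitem{Campbell} E. Campbell. Random compiler for fast Hamiltonian simulation. {\em Phys. Rev. Lett.}, 123:070503, 2019.

\bibitem{CHKO} S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. 2026. {\tt arXiv:2610.42069}.

\bibitem{CGJ} S. Chakraborty, A. Gily\'en, and S. Jeffery. The power of block-encoded matrix powers. In {\em ICALP}, 2019. {\tt arXiv:1804.01973}.

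\bibitem{CCF} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In {\em ICALP}, 2002.

\bibitem{Chen} T. Chen, J. L. Kim, A. Ray, S. Chakrabarti, D. Herman, and N. Kumar. A simple analysis of a quantum-inspired algorithm for solving low-rank linear systems. 2025. {\tt arXiv:2508.13108}.

\bibitem{CCHLW} N. Chepurko, K. Clarkson, L. Horesh, H. Lin, and D. Woodruff. Quantum-inspired algorithms from randomized numerical linear algebra. In {\em ICML}, 2022. {\tt arXiv:2011.04125}.

\bibitem{Chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang, and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. In {\em STOC}, 2020.

\bibitem{CW} K. Clarkson and D. Woodruff. Low rank approximation and regression in input sparsity time. In {\em STOC}, 2013.

\bibitem{CNW} M. B. Cohen, J. Nelson, and D. Woodruff. Optimal approximate matrix product in terms of stable rank. In {\em ICALP}, 2016. {\tt arXiv:1507.02268}.

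\bibitem{GST} A. Gily\'en, Z. Song, and E. Tang. An improved quantum-inspired algorithm for linear regression. {\em Quantum}, 6:754, 2022.

\bibitem{HKNS} M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In {\em STOC}, 2015.

\bibitem{IMH} O. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. {\em J. Algorithms}, 3:45--56, 1982.

\bibitem{JW} R. Jayaram and D. Woodruff. Perfect $L_p$ sampling in a data stream. In {\em FOCS}, 2018.

\bibitem{JPW} S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. In {\em FOCS}, 2023. {\tt arXiv:2201.00228}.

\bibitem{JSWZ} S. Jiang, Z. Song, O. Weinstein, and H. Zhang. Faster dynamic matrix inverse for faster LPs. 2020. {\tt arXiv:2004.07470}.

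\bibitem{KP} I. Kerenidis and A. Prakash. Quantum recommendation systems. In {\em ITCS}, 2017.

\bibitem{LNNT} K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. Heavy hitters via cluster-preserving clustering. In {\em FOCS}, 2016.

\bibitem{LSZ} Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. In {\em COLT}, 2019.

\bibitem{NN} J. Nelson and H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In {\em FOCS}, 2013. {\tt arXiv:1211.1002}.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, {\tt github.com/openai/math}, 2026.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. {\em Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{SaMu} P. Sankowski and M. Mucha. Fast dynamic transitive closure with lookahead. {\em Algorithmica}, 56:180--197, 2010.

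\bibitem{SM} C. Shao and A. Montanaro. Faster quantum-inspired algorithms for solving linear systems. {\em ACM Trans. Quantum Comput.}, 3(4), 2022. Revised version: {\tt arXiv:2103.10309}.

\bibitem{Tang} E. Tang. A quantum-inspired classical algorithm for recommendation systems. In {\em STOC}, 2019.

\bibitem{Uz} P. Uzna\'nski. Rectangular matrix multiplication from polynomial products. 2026. {\tt arXiv:2610.10494}.

\bibitem{Woodruff} D. Woodruff. Sketching as a tool for numerical linear algebra. {\em Found. Trends Theor. Comput. Sci.}, 10:1--157, 2014.

\end{thebibliography}
\end{document}
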